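\documentclass[11pt, onecolumn, a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Size-Independent Delay Bounds for Multiclass FIFO Queues with Head-of-Line Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study any finite number of multiclass FIFO queues that have leaky-bucket inputs and contend for resources under linear capacity constraints. We give a load condition that involves only one queue and its resources at a time. If it holds with slack $\varepsilon$, there is a causal scheduler that delays every packet by $O(S\varepsilon^{-9}\log\Delta)$, whatever the size of the system. Here $S$ is the largest burst work at a queue or resource, and $\Delta$ bounds the number of queues with which one queue contends. The logarithm is not needed if an exponential delay tail against non-adaptive traffic is enough, or if loads and bursts are finely spread. For a crossbar with one FIFO queue per input, the condition holds when the largest input load and the largest output load sum to less than $1$, and this constant is best possible. With uniform traffic parameters and any fixed load below $1/2$, the optimal worst-case delay is $\Theta(S)$ for every number of ports. The schedulers are centralized, inspect the queue contents, and may idle and interrupt packets. We prove that they exist, but do not give an efficient implementation.
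\end{abstract}

\section{Introduction}\label{sec-1}

In a multiclass FIFO queue, packets leave in order of arrival, at a rate $C_n$ that depends on their class $n$. Jiang \cite{Jiang13} showed that if class $n$ has leaky-bucket rate $r_n$ and burst $\sigma_n$, and $\sum_n r_n/C_n\le 1$, then the worst-case delay is $\sum_n\sigma_n/C_n$. Stochastic counterparts are given in \cite{JM16}.

A leading example in both papers is an input port of a switch. Their analysis, however, takes the output requested by the head packet to be always available. In a switch, other inputs want that output too, and a blocked head packet holds up everything behind it. The effect of this head-of-line (HOL) blocking has mostly been measured by throughput. With uniform destinations and random arbitration, a large saturated switch achieves $2-\sqrt2$ for independent cells \cite{Karol87} and about $1/2$ for long random bursts \cite{Li92}. Periodic traffic can reduce a conventionally arbitrated switch to the throughput of a single port \cite{Li88}.

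This paper asks whether a delay guarantee of the order of $\sum_n\sigma_n/C_n$ survives HOL blocking in an arbitrarily large system. We show that, with a suitable scheduler, it does, up to a logarithm of the local contention. The condition is that of the single queue, with every service rate reduced to the capacity that the total load leaves free. It covers general linear resource constraints, and it gives the exact load threshold for crossbars of unrestricted size. For uniform crossbars the logarithm can be removed as well.

Sec.~\ref{sec-2} sets up the model. Sec.~\ref{sec-3} records what the literature gives directly. Sec.~\ref{sec-4} states and proves the new bounds and compares them with earlier work. Sec.~\ref{sec-5} lists what remains open.

\section{The System Model}\label{sec-2}

\subsection{Queues and Resources}

Time is continuous. There are a finite set $I$ of FIFO queues, initially empty and with unlimited buffers, and a finite set $J$ of resources. Queue $i$ is fed by its own finite set $\mathcal N_i$ of classes. Finitely many packets arrive in a bounded interval, and the number of class $n$ bits arriving in $[s,t]$ satisfies
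$$
A_n(s,t)\le r_n(t-s)+\sigma_n,\qquad r_n\ge0,\ \sigma_n>0 .
$$

Serving class $n$ at $v$ bps takes a fraction $u_{jn}v$ of resource $j$. Here $u_{jn}\ge0$, and $u_{jn}>0$ for at least one $j$. Only the head packet of a queue can be served. If at some time it has class $n(i)$ and is served at rate $v_i\ge 0$, we require
\begin{equation}\label{eq-cap}
\sum_i u_{j,n(i)}\,v_i\le1\qquad\text{for all } j\in J.
\end{equation}
A \emph{scheduler} chooses the rates $v_i$. It knows the parameters and all past arrivals, but no future arrivals. It may leave capacity unused, and it never reorders a queue.

In a \emph{crossbar}, the queues are the inputs and the resources are the outputs. Class $n$ has $u_{jn}=1/C_n$ at its output $j$ and uses no other resource. With one input this is the system of \cite{Jiang13}. In a \emph{slotted crossbar}, packets consist of cells, each needing one time slot at its output. In a slot, each input sends at most its head cell, and each output accepts at most one cell.

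The load and the burst work that queue $i$ brings to resource $j$ are
$$
\rho_{ij}=\sum_{n\in\mathcal N_i}r_nu_{jn},\qquad S_{ij}=\sum_{n\in\mathcal N_i}\sigma_nu_{jn}.
$$
Let
$$
\rho_j=\sum_i\rho_{ij},\qquad S=\max\Big\{\max_i\sum_jS_{ij},\ \max_j\sum_iS_{ij}\Big\}.
$$
In a crossbar, $S$ is the largest value of $\sum_n\sigma_n/C_n$ over the classes of one port. Two distinct queues are \emph{neighbors} if some resource is used by both. Let $\Delta\ge2$ be such that every queue has at most $\Delta-1$ neighbors.

\subsection{Performance Metrics of Interest}

The delay of a packet is the time from its arrival until its last bit has been served. We concentrate on delay, since a worst-case bound $D$ yields the other usual guarantees \cite{NetCal}. Class $n$ then has backlog at most $\sigma_n+r_nD$, receives the pure-delay service curve with latency $D$, and leaves with arrival curve $r_nt+\sigma_n+r_nD$.

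Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\section{Direct Results and the Limitations}\label{sec-3}

Let $C_n=1/\max_ju_{jn}$ be the rate of class $n$ when it is served alone. We call $\sum_{n\in\mathcal N_i}r_n/C_n$ the \emph{load of queue $i$}. The bound of \cite{Jiang13} can be applied in two immediate ways: serve all packets in one global FIFO order, or reserve for each queue a share $1/\Delta$ of every resource that it uses.

\begin{corollary}\label{co-direct}
(i) If the loads of all queues sum to at most $1$, the delay bound $\sum_i\sum_{n\in\mathcal N_i}\sigma_n/C_n$ is achievable. (ii) If every queue has load at most $1/\Delta$, the delay bound $\Delta S$ is achievable.
\end{corollary}

\subsection{The Limitations}

In an $N\times N$ crossbar with uniform traffic, both parts require load at most $1/N$ and give delay $NS$.

One can do better by clearing the traffic in frames. A frame is a preemptive job shop, with inputs as jobs and outputs as machines. The algorithm of \cite{BKS06} loses a factor $O(\log N/\log\log N)$ on each frame, so the load that it supports still tends to zero. The constant-factor theorem of Leighton, Maggs and Rao \cite{LMR94} does not apply, because it requires that a job use each machine for at most one time unit. A burst uses one output for a long time, and an input returns to the same output repeatedly.

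\section{Main Results}\label{sec-4}

\subsection{Summary of Main Results}

For $0<\varepsilon<1$, the load condition is
\begin{equation}\label{eq-load}
\rho_j<1-\varepsilon\ \text{ for all } j,\qquad
\sum_j\frac{\rho_{ij}}{1-\varepsilon-\rho_j}\le1-\varepsilon\ \text{ for all } i .
\end{equation}
It holds for some $\varepsilon$ exactly when all $\rho_j<1$ and all $\sum_j\rho_{ij}/(1-\rho_j)<1$.

\begin{theorem}\label{th-det}
{\bf Worst-Case Delay Bound:} Under (\ref{eq-load}), there is a deterministic scheduler for which every packet has delay $O(S\varepsilon^{-9}\log\Delta)$.
\end{theorem}

\begin{theorem}\label{th-rand}
{\bf Delay Tail Bound:} Under (\ref{eq-load}), there are a randomized scheduler and a number $D_0=O(S\varepsilon^{-8})$ with the following property. For any traffic fixed in advance, the delay $D$ of each packet satisfies $\Prob(D>xD_0)\le e^{-x}$ for all $x\ge1$.
\end{theorem}

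\begin{theorem}\label{th-fine}
{\bf Finely Spread Traffic:} There is an absolute constant $c>0$ for which the following holds. Let $m=|I|+|J|$ and $\gamma=c\,\varepsilon^5/\ln^3m$. Suppose that (\ref{eq-load}) holds, and that $\rho_{ij}\le\gamma$ and $S_{ij}\le\gamma S$ for all $i,j$. Then there is a deterministic scheduler for which every packet has delay $O(S\varepsilon^{-4})$.
\end{theorem}

These three theorems also hold for slotted crossbars, with one slot added to the delay (Lemma~\ref{lm-slot}).

\begin{theorem}\label{th-conv}
{\bf Tightness:} (i) In a crossbar, no scheduler guarantees a worst-case delay below $S$. (ii) Let $a,b\in(0,1)$ with $a+b>1$. There is a crossbar with periodic leaky-bucket traffic, input loads $a$ and output loads at most $b$, whose backlog grows linearly under every scheduler.
\end{theorem}

Suppose that every class uses at most $d$ resources, every queue has load at most $a$, and every $\rho_j$ is at most $b$. Then $\sum_j\rho_{ij}\le da$. Hence
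\begin{equation}\label{eq-simple}
da+b<1\quad\Longrightarrow\quad\text{(\ref{eq-load}) holds with }\varepsilon=(1-da-b)/2 .
\end{equation}
For crossbars $d=1$, and Th.~\ref{th-conv} shows that the boundary $a+b=1$ is exact.

\begin{corollary}\label{co-unif}
Consider an $N\times N$ crossbar with one class per input--output pair, all with the same parameters, and with port load $0<\rho<1/2$. The best achievable worst-case delay lies between $S$ and $O(S(1-2\rho)^{-10})$.
\end{corollary}

\begin{proof}
Take $\varepsilon=1/2-\rho$. We have $\rho_{ij}\le1/N$ and $S_{ij}=S/N$. If $1/N\le c\varepsilon^5/\ln^3(2N)$, apply Th.~\ref{th-fine}. Otherwise $N=O(\varepsilon^{-6})$, and Th.~\ref{th-det} applies with $\log\Delta=O(1/\varepsilon)$. The lower bound is Th.~\ref{th-conv}(i).
\end{proof}

\subsection{Proofs}

We give each resource a random slowness and let the queues advance independently through this environment. That motion violates (\ref{eq-cap}). But an observer who sees only the positions of the queues will infer that a crowded resource is slow, and the velocities that this observer expects do satisfy (\ref{eq-cap}). Following them gives a feasible schedule in which each queue is on time with high probability. To remove the failures, we patch together independent samples of this schedule.

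\subsubsection{Preliminaries}

Put
$$
\nu=\lceil9/\varepsilon\rceil,\qquad\theta=1+6/\nu<2,\qquad\kappa=1-1/\nu,
$$
and take $\nu^2S$ as the unit of time. The data arriving at queue $i$ during $[k,k+1)$ form its \emph{block} $k$. Append dummy bits to each block so that it has exactly $r_n\nu^2S+\sigma_n$ bits of each class $n\in\mathcal N_i$. Serving dummy bits means idling. Every block of queue $i$ then needs
$$
p_{ij}=\rho_{ij}+\frac{S_{ij}}{\nu^2S}
$$
time units of resource $j$. The order of the classes within a block is arbitrary.

Let $\beta_j=\sum_ip_{ij}$ and $\lambda_j=\kappa-\theta\beta_j$. Then $\beta_j\le\rho_j+\nu^{-2}\le1$, and $\lambda_j\ge1-\rho_j-8/\nu\ge(1-\varepsilon-\rho_j)+1/\nu$. Thus (\ref{eq-load}) gives
\begin{equation}\label{eq-slack}
\lambda_j\ge\frac1\nu,\qquad
\sum_j\frac{p_{ij}}{\lambda_j}\le1-\varepsilon+\frac1\nu\le\frac1\theta-\frac2\nu .
\end{equation}

Suppose that $K$ complete blocks are to be served at each queue. Lay their bits out uniformly on $[0,K]$, one block per unit interval, and extend to all of $\R$ with dummy blocks. The progress of queue $i$ is now a position $x_i\in\R$. There are piecewise constant functions $a_{ij}\ge0$, with $\int_k^{k+1}a_{ij}=p_{ij}$ for all integers $k$, such that (\ref{eq-cap}), with dummy bits counted, reads
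\begin{equation}\label{eq-feas}
\sum_ia_{ij}(x_i)\,\dot x_i\le1\qquad\text{for all } j.
\end{equation}

Call a path $Y$ in $\R^I$ \emph{feasible} if it has finitely many jumps, none of which increases a coordinate, and between jumps it is Lipschitz, nondecreasing and satisfies (\ref{eq-feas}) almost everywhere. A feasible path on $[0,T]$ gives a schedule that serves all $K$ blocks of every queue with
\begin{equation}\label{eq-ontime}
Y_i(0)\le0\quad\text{and}\quad Y_i(T)\ge K .
\end{equation}
Indeed, take $x_i(t)=\min\{K,\max\{0,\sup_{s\le t}Y_i(s)\}\}$ for these queues and $x_i\equiv0$ for the others. Each $x_i$ is Lipschitz. At almost every time it either rests or has the position and velocity of $Y_i$.

An \emph{environment} is a vector $\omega\in[0,\infty)^J$. Given numbers $\tau_i\ge1/\nu$, which may depend on $\omega$, define
$$
y_i(x)=\tau_i+\sum_ja_{ij}(x)\omega_j,\qquad
L_i=\tau_i+\sum_jp_{ij}\omega_j,\qquad
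\psi_i(x)=\frac1{L_i}\int_0^xy_i .
$$
The map $\psi_i$ is an increasing bijection of $\R$ that fixes the integers, so $|\psi_i(x)-x|\le1$. The \emph{free motion} with initial phase $Z$ is
\begin{equation}\label{eq-free}
X_i(t)=\psi_i^{-1}(Z_i+t/L_i).
\end{equation}
It has velocity $\dot X_i=1/y_i(X_i)\le\nu$. Suppose that $\omega$ has density $q$ and that $Z_i=z_i+\xi_i$, where the $\xi_i$ have density $g$ and are independent of each other and of $\omega$. For fixed $z$, the pair $(\omega,X(t))$ has density
\begin{equation}\label{eq-dens}
f(\omega,x)=q(\omega)\prod_i\frac{y_i(x_i)}{L_i}\,g(w_i),\qquad w_i=\psi_i(x_i)-\frac t{L_i}-z_i .
\end{equation}
Write $\partial_j=\partial/\partial\omega_j$.

\begin{lemma}\label{lm-proj}
Let $X$ be a random free motion on $[0,T]$. Suppose that, for each $t$, the pair $(\omega,X(t))$ has a positive density $f$ which, for fixed $x$, is locally Lipschitz in $\omega$ and decays exponentially together with its gradient. Suppose also that
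\begin{equation}\label{eq-score}
\partial_jf\ge\Big(\sum_i\frac{a_{ij}(x_i)}{y_i(x_i)}-H_j\Big)f
\end{equation}
for bounded functions $H_j(t,\omega,x)$. Then there is a random nondecreasing Lipschitz path $Y$ such that $Y(t)$ has the law of $X(t)$ for every $t$, and almost surely, for almost every $t$ and all $j$,
$$
\sum_ia_{ij}(Y_i(t))\dot Y_i(t)\le\bar H_j(t,Y(t)),\qquad\text{where }\bar H_j(t,x)=\E[H_j\mid X(t)=x].
$$
\end{lemma}

\begin{proof}
Let $v_i(t,x)=\E[1/y_i(x_i)\mid X(t)=x]\in[0,\nu]$. The integral of $\partial_jf$ over $\omega$ is minus the integral of $f$ over the face $\omega_j=0$, and is therefore nonpositive. Integrating (\ref{eq-score}) gives $\sum_ia_{ij}(x_i)v_i(t,x)\le\bar H_j(t,x)$.

For a smooth test function $\phi$, we have $\frac d{dt}\E\phi(X(t))=\E[\nabla\phi(X(t))\cdot v(t,X(t))]$. So the laws $\mu_t$ of $X(t)$ solve $\partial_t\mu+\operatorname{div}(v\mu)=0$. By the superposition principle \cite[Th.~8.2.1]{AGS}, any weakly continuous family of probability measures that solves this equation with a bounded Borel field $v$ is the family of marginals of a random absolutely continuous path $Y$ with $\dot Y=v(t,Y)$ almost everywhere. This path has the stated properties.
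\end{proof}

Next we choose an environment in which every queue has mean speed $\theta$. We use Pr\'ekopa's theorem \cite{Prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others.

\begin{lemma}\label{lm-env}
There are constants $\tau_i\ge1/\nu$ such that, if $\omega$ has density
\begin{equation}\label{eq-q}
q(\omega)\propto e^{-\kappa\sum_j\omega_j}\prod_iL_i,
\end{equation}
then for all $U\subseteq I$ and $0\le s\le1/(2\nu)$,
\begin{equation}\label{eq-mgf}
\E\exp\Big(-s\sum_{i\in U}1/L_i\Big)\le\exp\big((-s\theta+s^2\nu^2)|U|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(\tau)$ be the integral of the right side of (\ref{eq-q}). It is a polynomial in $\tau$, and $\partial\ln\Phi/\partial\tau_i=\E[1/L_i]=:\theta_i$. Choose $\tau$ to maximize $\ln\Phi(\tau)-\theta\sum_i\tau_i$ on $[1/\nu,\infty)^I$. Then $\theta_i\le\theta$, with equality if $\tau_i>1/\nu$.

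The marginal density $q_j$ of $\omega_j$ is log-concave, and
$$
q_j(0)=-\int\partial_jq=\kappa-\sum_ip_{ij}\theta_i\ge\lambda_j .
$$
A log-concave density has a nondecreasing hazard rate. Hence $\Prob(\omega_j>x)\le e^{-\lambda_jx}$ and $\E\omega_j\le1/\lambda_j$. If $\tau_i=1/\nu$, then (\ref{eq-slack}) gives $\E L_i\le1/\theta$, and Jensen's inequality gives $\theta_i\ge\theta$. Thus $\theta_i=\theta$ for all $i$.

For $0\le u\le1/2$ we have $e^{-u}\le(1-u)e^{u^2}$. So the left side of (\ref{eq-mgf}) is at most
$$
e^{s^2\nu^2|U|}\,\E\prod_{i\in U}\Big(1-\frac s{L_i}\Big)=e^{s^2\nu^2|U|}\,\frac{\Phi(\tau-s\mathbf 1_U)}{\Phi(\tau)} .
$$
The integrand of $\Phi$ is jointly log-concave in $(\tau,\omega)$, so $\ln\Phi$ is concave on $(0,\infty)^I$. Its gradient at $\tau$ is $(\theta,\dots,\theta)$. The last ratio is therefore at most $e^{-s\theta|U|}$.
\end{proof}

\begin{lemma}\label{lm-round}
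Let $M\ge1$ be an integer, $K=(\nu+1)M$ and $\delta=3e^{-M/(6\nu^4)}$. Given any $K$ blocks at each queue, there are a random set $F\subseteq I$ and a random schedule of duration $\nu M$ that serves all these blocks at the queues outside $F$ and nothing at the queues in $F$, such that
$$
\Prob(U\subseteq F)\le\delta^{|U|}\qquad\text{for all }U\subseteq I.
$$
\end{lemma}

\begin{proof}
Let $W=2\nu^4$ and $g(z)=e^{-|z|/W}/(2W)$. Draw the $\xi_i$ from $g$, and environments $\omega^0,\dots,\omega^{M-1}$ from Lemma~\ref{lm-env}, all independently. Put
$$
Z_i^0=\xi_i-M,\qquad Z_i^{k+1}=Z_i^k+\nu/L_i(\omega^k)-2 .
$$
Let $X^k$ be the free motion on $[0,\nu]$ with environment $\omega^k$ and initial phase $Z^k$.

\emph{Feasibility.} Given $\omega^0,\dots,\omega^{k-1}$, the density (\ref{eq-dens}) of $(\omega^k,X^k(t))$ is proportional to $e^{-\kappa\sum_j\omega_j}\prod_iy_i(x_i)g(w_i)$. Hence
$$
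\partial_j\ln f=-\kappa+\sum_i\frac{a_{ij}(x_i)}{y_i(x_i)}+\sum_i\frac{g'}{g}(w_i)\,\partial_jw_i .
$$
Write $\psi_i(x)=\lfloor x\rfloor+R/L_i$ with $R=\int_{\lfloor x\rfloor}^xy_i$. Then $0\le R\le L_i$ and $0\le\partial_jR\le p_{ij}=\partial_jL_i$. It follows that
\begin{equation}\label{eq-dw}
|\partial_jw_i|\le p_{ij}\big(1/L_i+t/L_i^2\big),
\end{equation}
which is at most $2\nu^3p_{ij}$. The last sum above thus has absolute value at most $2\nu^3\beta_j/W\le1/\nu$, and (\ref{eq-score}) holds with $H_j=\kappa+1/\nu=1$. Since (\ref{eq-score}) is linear in $f$, it still holds after averaging over the earlier environments. Lemma~\ref{lm-proj} gives a feasible path $Y^k$ with the marginals of $X^k$.

\emph{Concatenation.} We have $X_i^{k+1}(0)\le Z_i^{k+1}+1\le X_i^k(\nu)$. Given the endpoint of $Y^k$, draw the next starting point from the conditional law of $X^{k+1}(0)$ given $X^k(\nu)$. Then draw $Y^{k+1}$ conditionally on that starting point. This preserves all marginals, and no jump increases a coordinate. We obtain a feasible path $Y$ on $[0,\nu M]$ whose initial and final laws are those of $X^0(0)$ and $X^{M-1}(\nu)$. By (\ref{eq-ontime}) we may take $F=F_0\cup F_1$, where
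$$
F_0=\{i:Y_i(0)>0\},\qquad F_1=\{i:Y_i(\nu M)<K\}.
$$

\emph{Failures.} Let $\delta_0=\frac43e^{-7M/(8W)}$. Since $X_i^0(0)\le\xi_i-M+1$,
$$
\Prob(U\subseteq F_0)\le\big(\tfrac12e^{-(M-1)/W}\big)^{|U|}\le\delta_0^{|U|}.
$$
Also $X_i^{M-1}(\nu)\ge Z_i^M$, and $K-Z_i^M=(\nu+4)M-\xi_i-\nu\sum_k1/L_i(\omega^k)$. Take $\alpha=1/(2W)$, for which $\E e^{-\alpha\xi_i}=4/3$. Markov's inequality and (\ref{eq-mgf}) with $s=\alpha\nu$ give
$$
\Prob(U\subseteq F_1)\le\E e^{\alpha\sum_{i\in U}(K-Z_i^M)}
\le\Big(\tfrac43\,e^{\alpha M(\nu+4-\nu\theta+\alpha\nu^4)}\Big)^{|U|}=\delta_0^{|U|}.
$$
If $U\subseteq F$, then $U$ splits into a subset of $F_0$ and a subset of $F_1$. There are $2^{|U|}$ possible splits, and in each of them one part has at least $|U|/2$ elements. Hence $\Prob(U\subseteq F)\le(2\sqrt{\delta_0})^{|U|}\le\delta^{|U|}$.
\end{proof}

All our schedulers work in consecutive intervals, and fix the schedule of an interval at its start, using only blocks that are already complete. The following standard rounding therefore applies to each interval and preserves causality.

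\begin{lemma}\label{lm-slot}
In a crossbar, any schedule that satisfies (\ref{eq-cap}) and serves a finite set of cells can be turned into a slotted schedule in which no cell starts earlier, and none finishes more than one slot later.
\end{lemma}

\begin{proof}
Measure time in slots, slot $k$ being $[k-1,k]$. If a cell was started at $s$ and finished at $e$, allow it the slots $k$ with $\lceil s\rceil<k\le\lceil e\rceil$. Successive cells of an input get disjoint sets of slots, in the correct order. The cells of one output whose allowed slots all lie in $\{k+1,\dots,k'\}$ have $s>k-1$ and $e\le k'$. Their number is thus less than $k'-k+1$, and so at most $k'-k$. By Hall's theorem, the cells of each output can be given distinct allowed slots.
\end{proof}

\subsubsection{Proof of Theorem \ref{th-det}}

Choose $M=O(\nu^5\log\Delta)$ so that $\nu\delta(\Delta+2)^{2\nu+1}\le1/2$ in Lemma~\ref{lm-round}. We show that any $\nu K$ blocks at each queue can be served in time $(\nu+1)\nu M=\nu K$. The scheduler then uses frames of length $\nu K$ and serves the arrivals of each frame during the next one. In the original time unit the delay is at most $2\nu K\cdot\nu^2S=O(S\varepsilon^{-9}\log\Delta)$.

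Cut the blocks of each queue into $\nu$ consecutive segments of $K$ blocks. For every integer $\ell\ge0$ and every $s\in\{1,\dots,\nu\}$, draw an independent schedule $\Sigma_{\ell,s}$ for the $s$th segments from Lemma~\ref{lm-round}. Call the pair $(i,\ell)$ \emph{bad} if queue $i$ fails in $\Sigma_{\ell,s}$ for some $s$. By a union bound over the choices of $s$, any $k$ distinct pairs are all bad with probability at most $(\nu\delta)^k$.

\emph{A height function.} We claim that almost surely there is a function $h:I\to\{0,1,2,\dots\}$ such that
\begin{itemize}
\item[(a)] $|h(i)-h(i')|\le1$ for neighbors $i,i'$;
\item[(b)] no pair $(i,\ell)$ with $|h(i)-\nu\ell|<\nu$ is bad.
\end{itemize}
Consider walks on $I\times\mathbb Z$ that start at height $0$ and use two kinds of steps. A \emph{down step} goes from $(i,u)$ to $(i',u-1)$, where $i'$ is a neighbor of $i$. An \emph{up step} goes from $(i,u)$ to $(i,\nu(\ell+1))$, and is allowed when $|u-\nu\ell|<\nu$ and $(i,\ell)$ is bad. Let $h(i)$ be the supremum of the heights that can be reached at $i$. If $h$ is finite, the down steps give (a) and the up steps give (b).

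To prove finiteness, it is enough to consider self-avoiding walks. On such a walk the up steps use distinct bad pairs, because a pair determines the endpoint of its step. An up step gains less than $2\nu$. So a walk with $k$ up steps that ends at a nonnegative height has at most $(2\nu+1)k$ steps. Each step has at most $\Delta+2$ possibilities. The probability that such a walk exists is therefore at most
$$
2|I|(\Delta+2)^{(2\nu+1)k}(\nu\delta)^k\le2|I|\,2^{-k}.
$$
This is summable, so almost surely the number of up steps, and hence $h$, is bounded. Fix one outcome in which this happens.

\emph{Patching.} Let $t_i\in\{0,\dots,\nu\}$ be the distance from $h(i)$ to the nearest odd multiple of $\nu$. If $t_i\ge1$, there is a unique even $e_i\ge0$ with $|h(i)-\nu e_i|<\nu$. If $t_i\le\nu-1$, there is a unique odd $o_i\ge1$ with $|h(i)-\nu o_i|<\nu$. By (a), neighbors satisfy $|t_i-t_{i'}|\le1$. They also satisfy $e_i=e_{i'}$ when both are defined, and $o_i=o_{i'}$ when both are defined.

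Use $\nu+1$ periods, each of length $\nu M$. Queue $i$ proceeds as follows.
\begin{itemize}
\item It serves each segment $s\le t_i$ in period $s$, following $\Sigma_{e_i,s}$.
\item It idles in period $t_i+1$.
\item It serves each segment $s>t_i$ in period $s+1$, following $\Sigma_{o_i,s}$.
\end{itemize}
By (b), all its segments are completed, in order.

Let neighbors $i,i'$ both be active in period $k$. We cannot have $k\le t_i$ and $k\ge t_{i'}+2$, nor the same with $i$ and $i'$ exchanged. So either both follow $\Sigma_{e_i,k}$ or both follow $\Sigma_{o_i,k-1}$. The queues that use a given resource are pairwise neighbors. In every period, those among them that are active thus follow one and the same schedule, and (\ref{eq-feas}) holds. \qed

\subsubsection{Proof of Theorem \ref{th-rand}}

Choose $M=O(\nu^4\log\nu)$ so that $\delta\le1/(4\nu+4)$. Divide time into rounds of length $\nu M$. At the start of each round, $\nu M$ new blocks become available at each queue. Apply Lemma~\ref{lm-round}, with fresh randomness, to the $K$ oldest available blocks of each queue, filling up with dummy blocks if there are fewer. Given the past, a queue fails in a round with probability at most $\delta$.

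Consider a packet whose block becomes available in round $k_0$. Suppose that this block is still waiting after round $k_0+d-1$, where $d\ge1$. Let $k\le k_0$ be the last round that began with only new blocks in this queue, and let $R=k_0-k+d$. Each successful round among $k,\dots,k_0+d-1$ removed $(\nu+1)M$ of the $(R-d+1)\nu M$ blocks that became available in rounds $k,\dots,k_0$. The number $V$ of failures in these $R$ rounds therefore satisfies
$$
V\ge R-\frac{(R-d+1)\nu}{\nu+1}=\frac{R+\nu(d-1)}{\nu+1}.
$$
For a fixed range of $R$ rounds, $\E e^V\le e^{2\delta R}$. By Markov's inequality and a union bound over $R$, the event has probability at most
$$
e^{-(d-1)/2}\sum_{R\ge1}e^{-R/(2\nu+2)}\le(2\nu+2)\,e^{-(d-1)/2}.
$$
Outside this event the delay is at most $d+1$ rounds. A round lasts $\nu^3MS=O(S\nu^7\log\nu)$ in the original time unit. Taking $d=\lceil1+2x+2\ln(2\nu+2)\rceil$ and using $\log^2\nu=O(\nu)$ proves the theorem. \qed

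\subsubsection{Proof of Theorem \ref{th-fine}}

We now use noise with steep tails. It can violate the capacity constraints, but it does so rarely when every $p_{ij}$ is small. Put
$$
\Lambda=10\ln(\nu m),\qquad W=8\nu,\qquad T=\nu W .
$$
We have $p_{ij}\le2\gamma$ and $\nu+\Lambda=O(\nu\ln m)$. So, for a small enough absolute constant $c$,
\begin{equation}\label{eq-gamma}
4\gamma\nu^2(\nu+\Lambda)^2\le1/\Lambda .
\end{equation}
We show that any $T+1$ blocks at each queue can be served in time $T+1$. Frames of this length then give delay at most $2(T+1)\nu^2S=O(S\varepsilon^{-4})$.

\emph{The environment.} Let the $\omega_j$ be independent exponentials with rates $\lambda_j$, and let
$$
\tau_i=\max\Big\{\frac1\nu,\ \frac1\theta-\sum_jp_{ij}\omega_j\Big\}.
$$
Then $L_i\ge1/\theta$. Let $G$ be the event that $\sum_jp_{ij}\omega_j<1/\theta-1/\nu$ for all $i$. On $G$, every $L_i$ equals $1/\theta$.

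The terms $p_{ij}\omega_j$ are exponential with means at most $2\gamma\nu$. By (\ref{eq-slack}), these means sum to at most $1/\theta-2/\nu$. Use Chernoff's bound with parameter $s=1/(4\gamma\nu^2)$, together with $1/(1-u)\le e^{u+u^2}$ for $0\le u\le1/2$. This gives
$$
\Prob(G^c)\le|I|\,e^{-s/\nu+2\gamma\nu s^2}=|I|\,e^{-1/(8\gamma\nu^3)}\le|I|\,e^{-\Lambda}.
$$

\emph{The noise.} Let $g(z)\propto\exp(-\Lambda(|z|/W-1)^+)$. This density is symmetric and unimodal, and
$$
\int|g'|=2g(0)\le1/W,\qquad|g'/g|\le\Lambda/W,\qquad\Prob(|\xi_i|>2W)\le e^{-\Lambda}.
$$
Let $X$ be the free motion on $[0,T]$ with $Z_i=\xi_i-2W-1$. Note that $\theta T=T+6W$. So, with probability at least $1-2me^{-\Lambda}$,
\begin{equation}\label{eq-ends}
X_i(0)\le0\quad\text{and}\quad X_i(T)\ge T+1\qquad\text{for all } i.
\end{equation}

\emph{The overload.} If $\tau_i>1/\nu$, then $\partial_jy_i=a_{ij}-p_{ij}$, $\partial_jL_i=0$ and $|\partial_jw_i|\le2p_{ij}$. Otherwise, outside a null set, $\partial_jy_i=a_{ij}$, $\partial_jL_i=p_{ij}$, and (\ref{eq-dw}) gives $|\partial_jw_i|\le(2+4T)p_{ij}$. Differentiating (\ref{eq-dens}) shows that (\ref{eq-score}) holds with $H_j=\lambda_j+R_j$, where
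$$
R_j=\sum_ip_{ij}\Big(\frac1{y_i(x_i)}+2\Big|\frac{g'}g(w_i)\Big|\Big)\ \text{ on }G,\qquad R_j=6\nu\Lambda\ \text{ on }G^c .
$$

Fix $t$ and $\omega\in G$, and evaluate $R_j$ at $x=X(t)$, so that $w_i=\xi_i$. The summands are independent and lie in $[0,p_{ij}(\nu+\Lambda)]$. Since $|\psi_i(x)-x|\le1$ and $g$ is unimodal,
$$
\E\Big[\frac1{y_i(X_i(t))}\,\Big|\,\omega\Big]=\theta\int g\big(\psi_i(x)-\theta t+2W+1\big)\,dx\le\theta\,(1+2g(0)).
$$
Hence $\E[R_j\mid\omega]\le\theta\beta_j+4/W=\theta\beta_j+1/(2\nu)$. Recall that $\lambda_j+\theta\beta_j+1/\nu=1$ and $\sum_ip_{ij}^2\le2\gamma$. Hoeffding's inequality and (\ref{eq-gamma}) give
$$
\Prob(H_j>1\mid\omega)\le\exp\Big(-\frac1{4\gamma\nu^2(\nu+\Lambda)^2}\Big)\le e^{-\Lambda}.
$$
Since $(H_j-1)^+\le6\nu\Lambda$ always, we get $\E\max_j(H_j-1)^+\le6\nu\Lambda me^{-\Lambda}$.

\emph{The schedule.} Take $Y$ from Lemma~\ref{lm-proj}, and let $\zeta(t)=\max_j(\bar H_j(t,Y(t))-1)^+$. By Jensen's inequality,
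$$
\E\int_0^T\zeta(t)\,dt\le48\nu^3\Lambda me^{-\Lambda}<1/4 .
$$
Each of the two conditions in (\ref{eq-ends}) concerns a single time, so each fails for $Y$ with probability at most $2me^{-\Lambda}<1/4$. Some outcome of $Y$ thus satisfies both conditions and has $\int_0^T\zeta\le1$. Slow it down by the time change $dt'=(1+\zeta(t))\,dt$. The resulting path is feasible, lasts at most $T+1$, and satisfies (\ref{eq-ontime}) with $K=T+1$ at every queue. \qed

\subsubsection{Proof of Theorem \ref{th-conv}}

For (i), let every class send its full burst at time $0$. The port that attains the maximum in the definition of $S$ needs time $S$ to handle these bursts.

For (ii), take $N'$ outputs of unit rate and $N=\lfloor bN'/a\rfloor$ inputs. Each input receives a packet of unit length every $1/a$ time units. Inputs $2,\dots,N$ address the outputs cyclically, one packet each. Input $1$ also addresses them cyclically, but in runs of $B$ packets. Every input--output class has rate $a/N'$ and burst at most $B$. The input loads are $a$ and the output loads are $Na/N'\le b$.

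Fix a schedule and a time $t$, and let $V_i$ be the amount served from input $i$ by then. Cut $[0,t]$ at the times at which input $1$ completes a run. This gives at most $V_1/B+1$ periods, and in each of them input $1$ uses only one output. Any other input that serves an amount $v$ in the period sends at least $v/N'-1$ to that output. Summing the capacity constraints of these outputs over the periods gives
$$
t\ge V_1+\frac1{N'}\sum_{i\ge2}V_i-(N-1)\Big(\frac{V_1}B+1\Big).
$$
Suppose that the backlog is $o(t)$ along some sequence of times tending to infinity. Then $V_i/t\to a$ along it for all $i$, and
$$
1\ge a+\frac{(N-1)a}{N'}-\frac{(N-1)a}B .
$$
If we take first $N'$ and then $B$ large, the right side is arbitrarily close to $a+b>1$, a contradiction. \qed

\subsection{Comparison}

For a uniform $N\times N$ crossbar, Cor.~\ref{co-direct} gives delay $NS$ at load $1/N$. Cor.~\ref{co-unif} gives delay of order $S$ at every fixed load below $1/2$. This is the order of the bound in \cite{Jiang13} for one port with no contention at all. By Th.~\ref{th-conv}, the order of the delay cannot be improved, and no load above $1/2$ can be guaranteed for all switch sizes and bursts.

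Full throughput \cite{DP00} and the emulation of output queueing with speedup $2$ \cite{CGMP99} are known for switches in which a cell can overtake others at its input. The results above need no overtaking. They also apply when each input has $k$ FIFO queues. Treat both the inputs and the outputs as resources, with equal rates and loads at most $\rho$, and suppose that each queue has load at most $\rho/k$. Then (\ref{eq-simple}), with $d=2$, covers every $\rho<k/(k+2)$. So, in the bit-level model (\ref{eq-cap}), a number of queues per input that does not depend on $N$ brings the delay bounds arbitrarily close to full load.

Several ingredients of the proofs come from earlier work. The density (\ref{eq-q}) is the integral representation \cite{MM82} of the product form of a closed processor-sharing network \cite{Kelly79}. For general resources it is related to the store-and-forward allocation \cite{BP03}. Shah, Walton and Zhong \cite{SWZ14} used that allocation and its insensitivity to schedule switched networks with Poisson arrivals and no HOL blocking. Here the arrivals and the order of the classes are adversarial, so there is no stationary regime to appeal to, and Lemmas~\ref{lm-proj}--\ref{lm-round} take its place. The height function is built as in Lipschitz percolation \cite{DDGHS10}, and the use of frames follows \cite{Gol91}.

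\section{Concluding Remarks}\label{sec-5}

Under the local condition (\ref{eq-load}), multiclass FIFO queues that contend for resources admit a worst-case delay bound that does not grow with the size of the system. Three questions are left open.

First, the schedulers are obtained by existence arguments, and the powers of $1/\varepsilon$ are large. We do not know whether a simple distributed rule has the same guarantees. Second, (\ref{eq-load}) gives the exact threshold for crossbars in terms of port loads, but it is not necessary for each individual traffic matrix. Third, we do not know whether the factor $\log\Delta$ in Th.~\ref{th-det} is ever needed. With all $r_n=0$, that theorem gives every preemptive job shop a schedule of length $O(S\log\Delta)$, where $S$ is the larger of the maximum job length and the maximum machine load. Removing the factor in general would therefore extend the theorem of \cite{LMR94} to all preemptive job shops.

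\end{document}
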